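# A Short Proof of the Facet Theorem for Rotated Knapsack Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rotated knapsack inequalities are cutting planes for the fixed-charge polytope. The main result of Letchford and Souli about them is that a facet of the underlying knapsack polytope rotates into a facet whenever a certain graph is connected. We give a short and complete proof, in which one application of the rank–nullity theorem replaces their construction of affinely independent points. The knapsack polytope is assumed to be full-dimensional. This assumption is tacit in the original argument, and we show that it cannot be omitted. When the graph is connected, the proof also gives a necessary and sufficient facet condition that holds in any dimension.

**Keywords:** polyhedral combinatorics; fixed-charge polytope; mixed-integer linear programming

## 1 Introduction

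Many cutting planes for mixed 0-1 linear programs come from the facets of a few simple polytopes. Let $N=\{1,\dots,n\}$, and write $w(S)$ for $\sum_{j\in S}w_j$. Given positive integers $d,u_1,\dots,u_n$, call a pair $(x,y)\in\mathbb R^n_+\times\{0,1\}^n$ *feasible* if

$$x(N)\le d,\qquad x_j\le u_jy_j\quad(j\in N).$$

The *fixed-charge polytope* $P$ is the convex hull of the feasible pairs. It has dimension $2n$, since it contains the origin and the points $(0,e_j)$ and $(e_j,e_j)$ for $j\in N$, where $e_j$ is the $j$th unit vector.

Letchford and Souli [5] turn valid inequalities for a knapsack polytope $K$ into valid inequalities for $P$, called *rotated knapsack inequalities* (RKIs). Their main result [5, Proposition 1] states that a facet of $K$ yields a facet of $P$ if an associated graph is connected. The only earlier proof known to us is their sketch. It builds $2n$ points in five batches, one of them indexed by a spanning tree, and requires each point to be affinely independent of its predecessors.

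This note gives a proof that needs no such list and no independence checks. We project the face onto the binary variables. The knapsack facet shows that the image has dimension $n$, and the connected graph shows that the kernel has dimension $n-1$.

The sketch in [5] extracts as many affinely independent points from the knapsack facet as $K$ has coordinates, so it presupposes that $K$ is full-dimensional. We make this hypothesis explicit, because the statement is false without it.

Section 2 records the earlier work on which we draw. Section 3 contains the construction, the proof and its consequences. Section 4 shows that the corresponding construction for the single-node flow polytope needs an extra condition for validity, and Section 5 concludes.

## 2 Literature Review

The results in this section provide context only. None is used in our proofs.

### 2.1 Knapsack polytope

A *knapsack polytope* is the convex hull of the 0-1 solutions of one linear inequality with positive coefficients and right-hand side. It is full-dimensional exactly when no coefficient exceeds the right-hand side. The study of its facets goes back to Balas [1] and Wolsey [8].

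### 2.2 Fixed-charge polytope

Padberg, Van Roy and Wolsey [6] introduced the flow cover inequalities. As explained in [5], they also gave the rotation described below in the case $F=N$. Letchford and Souli [5] allow any flow cover $F$, and compute the multiplier from a parametric knapsack problem. They point out that their connectivity condition resembles one of Chvátal [3] for stable set polytopes.

We take from [5] the two types of roots and the two ways of perturbing a root. Writing a multiplier as a minimum ratio is standard in lifting and tilting (see [4]). So is comparing the dimension of a polyhedron with that of a projection (see [2]). Our contribution is to use such a comparison in place of the point-by-point construction.

### 2.3 Single-node flow polytope

The *single-node flow polytope* [7] allows flow in both directions. Here $N$ is partitioned into $N^+$ and $N^-$, lower bounds $\ell_j\ge0$ are given, and the constraints become

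$$x(N^+)-x(N^-)\le d,\qquad \ell_jy_j\le x_j\le u_jy_j\quad(j\in N).$$

RKIs for this polytope are proposed in [5, Section 4], without a general facet theorem.

## 3 Fixed-Charge Polytope

We define the RKIs in Subsection 3.1, prove the facet theorem in Subsection 3.2, and treat flow cover inequalities in Subsection 3.3.

### 3.1 General procedure

Fix a *flow cover*, that is, a set $F\subseteq N$ with $\lambda:=u(F)-d>0$. Let

$$K=\operatorname{conv}\Big\{\bar y\in\{0,1\}^F:\ \sum_{j\in F}u_j\bar y_j\le\lambda\Big\}.$$

Let $\alpha^T\bar y\le\beta$ be valid and supporting for $K$, with $\alpha\in\mathbb Z_+^F$ and $\beta\in\mathbb Z_+$, and put $\beta^*=\alpha(F)-\beta$. As in [5], an RKI is defined only when $\beta^*>0$, which we assume.

Represent a 0-1 vector $\bar y$ by the set $S\subseteq F$ of its zero entries. Then $\bar y\in K$ means $u(S)\ge d$, and $\alpha^T\bar y\le\beta$ means $\alpha(S)\ge\beta^*$. Hence $\alpha(S)<\beta^*$ implies $u(S)<d$, and the number

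$$\delta=\min\left\{\frac{d-u(S)}{\beta^*-\alpha(S)}:\ S\subseteq F,\ \alpha(S)<\beta^*\right\}\tag{1}$$

is positive. Call a set *critical* if it attains this minimum. Call $S\subseteq F$ *tight* if $\alpha(S)=\beta^*$ and $u(S)\ge d$. The RKI is

$$x(F)\le d+\delta\Big(\sum_{j\in F}\alpha_jy_j-\beta^*\Big).\tag{2}$$

To see that it is valid, take a feasible pair and let $S=\{j\in F:y_j=1\}$, so that $x(F)\le\min\{d,u(S)\}$. If $\alpha(S)\ge\beta^*$, the right-hand side of (2) is at least $d$. Otherwise it is at least $u(S)$, by (1).

This also identifies the *roots*, the feasible pairs that satisfy (2) with equality. They are the feasible pairs for which either

- $S$ is tight and $x(F)=d$, or
- $S$ is critical and $x(F)=u(S)$.

Every tight or critical set $S$ occurs in a root, with arbitrary binary values of $y$ outside $F$. Indeed, one can use the flow $x^S$ given by

$$x^S_j=\frac{d\,u_j}{\max\{d,u(S)\}}\quad(j\in S),\qquad x^S_j=0\quad(j\notin S).$$

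A root of the second type would violate (2) if $\delta$ were increased. So $\delta$ is the largest valid multiplier, which is how it is defined in [5].

### 3.2 Facet-defining RKIs

Let $G$ be the graph on $F$ in which two vertices are adjacent when some tight set $S$ with $u(S)>d$ contains both. This is the graph of [5], written in terms of sets.

**Proposition 1** (Letchford and Souli [5]). *Suppose that $K$ is full-dimensional and that $\alpha^T\bar y\le\beta$ defines a facet of $K$. If $G$ is connected, then the RKI (2) defines a facet of $P$.*

**Proof.** Let $L$ be the linear space spanned by the differences of roots. The face defined by (2) has dimension $\dim L\le 2n-1$. Consider the map $(x,y)\mapsto y$ on $L$.

*Its image has dimension $n$.* By the facet hypothesis, the incidence vectors of the tight sets affinely span the hyperplane $\alpha^Ty=\beta^*$ in $\mathbb R^F$. The incidence vector of a critical set lies off that hyperplane. All these sets occur in roots, with $y$ arbitrary outside $F$, so the image is $\mathbb R^n$.

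*Its kernel has dimension at least $n-1$.* For an edge $\{i,j\}$ of $G$, take a tight set $S\supseteq\{i,j\}$ with $u(S)>d$. In a root with flow $x^S$, both $x_i$ and $x_j$ lie strictly between their bounds, so moving a little flow from $j$ to $i$ gives another root.

For $k\notin F$, take a critical set $T$ and a root with flow $x^T$ and $y_k=1$. Its total flow is $u(T)<d$, so raising $x_k$ a little gives another root.

Thus the kernel contains all these vectors $(e_i-e_j,0)$ and $(e_k,0)$. Since $G$ is connected, they span $\{(w,0):w(F)=0\}$, which has dimension $n-1$.

By rank–nullity, $\dim L\ge n+(n-1)=\dim P-1$. $\square$

The standing assumption $\beta^*>0$ costs nothing here. Full dimension of $K$ forces $|F|\ge2$. If $\beta^*$ were zero, a vertex with $\alpha_j>0$ would lie in no tight set, and $G$ would be disconnected.

The hypotheses on $K$ were used only to compute the image, so the proof gives more.

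**Corollary 2.** *Consider any RKI as in Subsection 3.1, with $K$ of any dimension, and suppose that $G$ is connected. The RKI defines a facet of $P$ if and only if the incidence vectors of the tight and critical sets affinely span $\mathbb R^F$.*

**Proof.** Roots satisfy (2) with equality, so every $(w,0)\in L$ has $w(F)=0$. The kernel therefore has dimension exactly $n-1$. By the description of the roots, the image has dimension $n$ exactly when the stated condition holds. $\square$

The following example shows that full dimension cannot be dropped from Proposition 1.

**Example 1:** Let $F=N=\{1,2,3\}$, $d=5$ and $u=(4,2,2)$. Then $\lambda=3$ and $K$ is the triangle $\operatorname{conv}\{0,e_2,e_3\}$. The inequality $\bar y_2+\bar y_3\le1$ defines a facet of this triangle, and $\beta^*=1$. The tight sets are $\{1,2\}$ and $\{1,3\}$. Both have $u(S)=6>d$, so $G$ is connected. The only critical set is $\{1\}$, which gives $\delta=1$ and the RKI

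$$x_1+x_2+x_3\le4+y_2+y_3.$$

Every root also satisfies $y_1=1$, so this RKI does not define a facet of $P$. $\square$

### 3.3 A special case

Since we allow $\beta=0$, Corollary 2 also covers the basic flow cover inequality. Suppose that $u_j>\lambda$ for some $j\in F$, and take $\alpha_j=\max\{0,u_j-\lambda\}$ and $\beta=0$. This inequality is valid and supporting for $K$, because $\alpha_j>0$ forces $\bar y_j=0$.

For $S=F\setminus D$ with $\alpha(D)>0$, the ratio in (1) is $(u(D)-\lambda)/\alpha(D)$. It is at least 1, with equality when $D$ is a singleton. Hence $\delta=1$, and the RKI reads

$$x(F)\le d-\sum_{j\in F}\max\{0,u_j-\lambda\}\,(1-y_j).$$

The set $F$ is tight and $u(F)>d$, so $G$ is complete. Each set $F\setminus\{j\}$ is critical if $u_j>\lambda$, and tight otherwise. The incidence vectors of these $|F|+1$ sets affinely span $\mathbb R^F$. We thus recover the result of [6] that this inequality defines a facet.

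## 4 Single-Node Flow Polytope

In this section, feasibility refers to the constraints of Subsection 2.3. The inequalities proposed in [5, Section 4] have the form $f(x)\le\delta h(y)$, with $f$ and $h$ affine. The function $h$ comes from a knapsack inequality, and $h\ge0$ at every feasible pair with $f\ge0$.

In Section 3 we had $f(x)=x(F)-d$, which is never positive on $P$. Now $f$ can be positive, and this affects validity.

**Proposition 3.** *Let $f$ and $h$ be as above, with $h<0$ at some feasible pair. Let $\delta$ be the minimum of $f/h$ over the feasible pairs with $h<0$. Then $\delta>0$. Some inequality $f\le\delta'h$ is valid if and only if $f\le\delta h$ holds at all feasible pairs with $h\ge0$, and in that case $\delta$ is the largest valid multiplier.*

**Proof.** The minimum is attained, since there are finitely many vectors $y$ and each has a compact set of feasible flows. It is positive, since $h<0$ implies $f<0$. The pairs with $h<0$ impose exactly the condition $\delta'\le\delta$. The conditions imposed by the other pairs can only become weaker as $\delta'$ grows. $\square$

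The condition holds whenever $f\le0$ on the polytope. It can fail otherwise, so the existence of a multiplier asserted in [5, Section 4] needs this proviso.

**Example 2:** Let $N^+=\{1,2\}$, $N^-=\{3\}$, $d=2$, $u=(3,3,1)$ and $\ell=0$. In the notation of [5], take $U^+=N^+$ and $L^+=U^-=L^-=\emptyset$. Then $f=x_1+x_2-2$, and the knapsack constraint is $3\bar y_1+3\bar y_2+\bar y_3\le5$. The facet-defining inequality $\bar y_1+\bar y_2\le1$ gives $h=y_1+y_2-1$. The feasible pair $x=(3,0,1)$, $y=(1,0,1)$ has $f=1$ and $h=0$, so no multiplier is valid. $\square$

## 5 Concluding Remarks

The two hypotheses of the facet theorem play separate roles. The facet of the full-dimensional knapsack polytope, together with one critical set, supplies the directions in the binary variables. The connected graph supplies the directions in which flow can be redistributed within the cover.

Letchford and Souli ask for a necessary and sufficient condition for an RKI to define a facet. Corollary 2 gives one for the fixed-charge polytope when $G$ is connected. We have not treated disconnected graphs, or facets of the single-node flow polytope.
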